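# The Price of Stale Latent Targets in Online Warped Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online warped Gaussian process (GP) transforms each observation once, with the warping parameters available at that time, and never transforms it again. We determine what these stale latent targets cost. When the data follow the model, the smallest cumulative excess log-loss that any optimizer of the warping can achieve is asymptotically $\frac12\operatorname{tr}(J^{-1}A)\log N$, for almost every true warping. Here $A$ and $J$ are the Fisher information matrices of the $r$ warping parameters with the latent function known and unknown, respectively. This exceeds the usual $\frac r2\log N$ by a factor that can be arbitrarily large, and it is worst for clean data. We also show that the stale recursive gradient yields an estimator equivalent to batch maximum likelihood, which attains the bound. Finally, a correction of the predictive mean that costs $\mathcal O(r)$ operations restores the optimal $\frac r2\log N$.

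## 1. Introduction

Warped GPs [1] model non-Gaussian observations by learning a monotone map under which they follow a standard GP. On a data stream, this map can be refitted periodically [2]. Ruiz-Moreno, Slavakis and Beferull-Lozano [3] recently found a recursion for the likelihood gradient that allows it to be updated after every observation.

Their recursion is exact for fixed warping parameters. Once the parameters move, however, the GP state blends targets produced by all past warpings. Their method also leaves the optimizer as a free choice. A fast optimizer makes the stored targets disagree with the current warping, while a slow one keeps a poor warping for longer. It is therefore natural to ask how well the best optimizer can do.

Existing theory does not answer this. Recursive likelihood methods [4, 5] tolerate stale states because their filters forget, whereas a GP on a fixed domain gives early targets as much weight as recent ones. Recursive gradients for sparse GPs appear in [6], and Ohn [7] gives upper bounds on the regret of approximate posteriors. The closest lower bounds are Rissanen's $\frac r2\log N$ law [8] and its modification for plug-in codes, whose constant changes when the model is wrong [9].

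In this paper, we find the exact optimal constant for prediction with stale targets. It differs from Rissanen's although the model is correct and the optimizer may store all the data. We then show that staleness does no first-order harm to parameter estimation, and that its cost in prediction can be removed using the state already kept in [3]. The results hold almost surely, for nonlinear warping families and infinite-rank kernels.

## 2. Background

### 2.1. Warped Gaussian processes

The inputs $x_1,x_2,\dots$ are i.i.d. with law $P_X$ on a compact set $\mathcal X\subset\mathbb R^d$. The observations satisfy

$$z_n:=g(y_n;\theta^*)=f(x_n)+\epsilon_n,\qquad f\sim\mathcal{GP}(0,\kappa),\quad \epsilon_n\sim\mathcal N(0,\sigma^2), \tag{1}$$

where $f$, the inputs and the noise terms are independent. The kernel and $\sigma>0$ are known. The unknown $\theta^*$ lies in the interior of a compact convex set $\Theta\subset\mathbb R^r$. We write $g'=\partial g/\partial y$, and $\nabla$ for the gradient in $\theta$. We assume the following throughout.

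- **(A1)** The kernel and the paths of $f$ are continuous. The eigenvalues of the kernel operator on $L^2(P_X)$ satisfy $\sum_j\lambda_j^{1-a}<\infty$ for some $a\in(0,1)$. The reproducing kernel Hilbert space $\mathcal H$ is dense in $L^2(P_X)$ or finite-dimensional.
- **(A2)** The warping is $C^4$ on a neighborhood of $\mathbb R\times\Theta$, and $\inf g'>0$. Its partial derivatives of orders $0$ to $4$ are bounded by a polynomial in $|y|$, uniformly on $\Theta$.
- **(A3)** The map $\theta\mapsto g'(\cdot;\theta)$ is injective, and for each $\theta$ the components of $\nabla g'(\cdot;\theta)$ are linearly independent.

Assumption (A1) covers squared exponential, Matérn and continuous finite-rank kernels. Warping families are discussed in Sec. 5.

Let $L_n(\theta)$ be the negative log-likelihood of $y_1,\dots,y_n$ given the inputs, with $f$ integrated out. Its minimizer $\hat\theta_n$ over $\Theta$ is the batch estimate.

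### 2.2. Recursive updates with a moving warping

An *optimizer* is any measurable rule that chooses $\theta_n\in\Theta$ from $(x_i,y_i)_{i\le n}$. Its memory and running time are unrestricted.

Let $K_n$ be the Gram matrix, $k_n(x)=[\kappa(x_i,x)]_{i\le n}$ and $\Omega_n=(K_n+\sigma^2I)^{-1}$. Without sparsification, the method of [3] computes $\hat z_n=g(y_n;\theta_{n-1})$ and $\dot z_n=\nabla g(y_n;\theta_{n-1})$. By rank-one updates, it maintains

$$\alpha_n=\Omega_n[\hat z_1,\dots,\hat z_n]^\top,\qquad B_n=[\dot z_1,\dots,\dot z_n]\,\Omega_n .$$

With $k=k_{n-1}(x_n)$, it forms

$$\begin{aligned}
e_n&=\hat z_n-k^\top\alpha_{n-1}, & s_n&=\kappa(x_n,x_n)+\sigma^2-k^\top\Omega_{n-1}k,\\
b_n&=\dot z_n-B_{n-1}k, & c_n&=\nabla\log g'(y_n;\theta_{n-1}),
\end{aligned}$$

and passes $G_n=e_nb_n/s_n-c_n$ to the optimizer. If all iterates so far equal $\theta$, then $G_n=\nabla(L_n-L_{n-1})(\theta)$. In general, this fails when they differ.

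The predictive density of $y_n$ and its regret are

$$\hat p_n(y)=\mathcal N\big(g(y;\theta_{n-1});\,k^\top\alpha_{n-1},\,s_n\big)\,g'(y;\theta_{n-1}),\qquad R_N=-\sum_{n\le N}\log\hat p_n(y_n)-L_N(\theta^*). \tag{2}$$

The comparator is the GP that knows the true warping. Thus $R_N$ measures the cost of learning the warping alone.

### 2.3. Information matrices

Define $\psi:\mathbb R\to\mathbb R^r$ by $\psi(g(y;\theta^*))=\nabla g(y;\theta^*)$. Let $\mathbb E_f$ denote expectation over a fresh pair $(x,z)$ given $f$. Let $\beta$ be the componentwise projection of $\mathbb E_f[\psi(z)\mid x]$ onto the closure of $\mathcal H$ in $L^2(P_X)$. It is bounded by (A1). With $\eta=\psi(z)-\beta(x)$, put

$$\begin{aligned}
A&=\mathbb E_f[\psi'\psi'^\top+\sigma^{-2}\psi\psi^\top],\qquad M=\sigma^{-2}\mathbb E_f[\beta\beta^\top],\\
J&=A-M=\mathbb E_f[\psi'\psi'^\top+\sigma^{-2}\eta\eta^\top].
\end{aligned} \tag{3}$$

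These matrices depend on $\theta^*$ and $f$, and $J\succ0$ by (A3). The matrix $M$ describes the part of a change of warping that the GP can absorb by refitting $f$.

## 3. The price of stale targets

Let $\bar\theta_n=\frac1n\sum_{i=0}^{n-1}\theta_i$. To first order, the stale state behaves as if every observation had been warped with $\bar\theta_n$ (Lemma S2.1). The next observation is warped with $\theta_n$, which suggests a loss per step of

$$\tfrac12(\theta_n-\theta^*)^\top J(\theta_n-\theta^*)+\tfrac12(\theta_n-\bar\theta_n)^\top M(\theta_n-\bar\theta_n).$$

An optimizer can trade one term against the other. The next theorem limits every such trade.

**Theorem 3.1 (Price of stale targets).** *For every optimizer and Lebesgue-almost every $\theta^*$, almost surely,*

$$\liminf_{N\to\infty}\frac{R_N}{\log N}\ \ge\ \frac12\operatorname{tr}(J^{-1}A)=\frac r2+\frac12\operatorname{tr}(J^{-1}M). \tag{4}$$

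*There is an optimizer for which $R_N/\log N$ converges almost surely to this value for every interior $\theta^*$.*

*Proof.* See supplementary section S3 for the bound, and Theorem 4.1 for its attainment. ∎

An exceptional set is unavoidable, since a constant optimizer has zero regret when it happens to equal $\theta^*$.

## 4. Proposed online method

Algorithm 1 keeps the state updates of [3]. It specifies the optimizer and changes how predictions are read from the state.

> **Algorithm 1.** Choose $\theta_0\in\Theta$. For $n=1,2,\dots$:
>
> 1. **Observe** $(x_n,y_n)$. Compute $G_n$ and update $\alpha_n,B_n,\Omega_n$ as in Sec. 2.2.
> 2. **Update** $\bar\theta_n$, $\ \bar G_n=\frac1n\sum_{i\le n}G_i$, and $\hat J_n=\frac1n\big(I+\sum_{i\le n}(b_ib_i^\top/s_i+c_ic_i^\top)\big)$.
> 3. **Set** $\theta_n$ to the Euclidean projection of $\bar\theta_n-\hat J_n^{-1}\bar G_n$ onto $\Theta_n$.
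> 4. **Predict** $y_{n+1}$ as in (2), with $\alpha_n$ replaced by $\alpha_n+B_n^\top(\theta_n-\bar\theta_n)$. Leave the stored state unchanged.

The *plain* version uses $\Theta_n=\Theta$. The *safeguarded* version uses

$$\Theta_n=\{\theta\in\Theta:|\theta-\hat\theta_{m_n}|\le m_n^{-1/3}\},$$

where $1\le m_n\le n$ is deterministic and tends to infinity arbitrarily slowly. The safeguard needs the first $m_n$ observations.

Step 3 is the averaged form of the Robbins–Monro method [10]. With a constant gain $\Gamma$ in place of $\hat J_n^{-1}$ and no projection, it reduces to $\theta_n=\theta_{n-1}-\Gamma G_n/n$. Apart from the projection and the safeguard, steps 2 and 3 take $\mathcal O(r^2)$ operations. Step 4 takes $\mathcal O(r)$, because $B_nk_n(x_{n+1})$ is computed anyway.

**Theorem 4.1 (Efficiency of the stale gradient).** *Fix an interior $\theta^*$, and let $\mathcal C$ be the event $\{\theta_n\to\theta^*\}$. For the safeguarded version, $\mathcal C$ has probability one. For either version, $\sqrt n(\theta_n-\hat\theta_n)\mathbf 1_{\mathcal C}\to0$ in probability. Moreover, almost surely on $\mathcal C$,*

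$$\frac1{\log N}\sum_{n\le N}(\theta_n-\theta^*)(\theta_n-\theta^*)^\top\to J^{-1},\qquad \frac{R_N}{\log N}\to\frac12\operatorname{tr}(J^{-1}A),$$

*where $R_N$ is the regret of the uncorrected predictions (2).*

*Proof.* See supplementary section S5. ∎

The reason is an orthogonality of Neyman's type [11]. The state $B_n$ removes from $\dot z_n$ the part that the GP can predict from the input. What remains is asymptotically uncorrelated with the error in the stale mean.

**Theorem 4.2 (Removing the price).** *Let $R^c_N$ be the regret of the predictions in step 4. Almost surely on $\mathcal C$,*

$$R_N^c/\log N\to r/2 .$$

*Any sequence of predictive densities has $\liminf \mathrm{regret}/\log N\ge r/2$ almost surely, for almost every $\theta^*$.*

*Proof.* See supplementary section S6. ∎

The second statement is Rissanen's bound [8] for this model. The idea of compensating for a change of target transformation is used for affine normalizations in [12]. First-order tracking corrections for online EM are studied in [13].

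## 5. Revisiting two warping families

**Rescaling.** Suppose that $h^\top\nabla g(\cdot;\theta^*)=g(\cdot;\theta^*)$ for some $h$, as happens when the family has a free overall scale. Then $h^\top\psi=z$, $h^\top\beta=f$ and $h^\top\eta=\epsilon$. Hence $h^\top Jh=2$ and $h^\top Mh=\mathrm{SNR}:=\mathbb E_f[f(x)^2]/\sigma^2$. It follows that

$$\tfrac12\operatorname{tr}(J^{-1}M)\ge\mathrm{SNR}/4,$$

with equality for $g(y;\theta)=\theta y$. For this family at 20 dB, the best optimizer pays $25.5\log N$ with stale predictions, against $0.5\log N$ after step 4.

**Sums of hyperbolic tangents.** The family used in [1, 3] is

$$g(y;\theta)=y+\sum_i\theta_{1,i}\tanh(\theta_{2,i}(y+\theta_{3,i})).$$

It satisfies (A2) and (A3) on a small ball around any point with positive amplitudes, positive slopes and distinct pairs $(\theta_{2,i},\theta_{3,i})$.

To check (A3), suppose that $h^\top\nabla g$ is constant with $h\ne0$. Among the terms that $h$ involves, take one of largest slope. Its two poles nearest the real axis are not poles of the other involved terms. The affine coefficient of its $\operatorname{sech}^2$ must vanish at both poles, and is therefore zero. The coefficient of its $\tanh$ must then vanish too, a contradiction. Local injectivity follows from the inverse function theorem.

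**Low noise.** If $\mathcal H$ is dense and $\sigma\to0$ with $f$ fixed, then (3) gives

$$J\to2\,\mathbb E_f[\psi'(f(x))\psi'(f(x))^\top],\qquad \sigma^2M\to\mathbb E_f[\psi(f(x))\psi(f(x))^\top].$$

The price thus grows as $\sigma^{-2}$ whenever the first limit is invertible and the second is nonzero. Bickel and Doksum [14] found a related small-noise inflation in the variance of batch regression estimates under an unknown transformation.

## 6. Conclusion and future work

Stale latent targets leave the warping estimate asymptotically efficient. They add exactly $\frac12\operatorname{tr}(J^{-1}M)\log N$ to the best achievable prediction loss, to leading order. No optimizer avoids this term, but the correction in Algorithm 1 does.

Our results are asymptotic and assume a correct, identifiable model with i.i.d. inputs. We have not analyzed adaptive dictionary sparsification, and we have not proved global convergence without the safeguard. Both are left for future work.

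---

# Supplementary material

## S1. Decomposition of the regret

Fix an interior $\theta^*$. Order symbols hold almost surely, with possibly random constants. The symbol $\Lambda(z)$ denotes a bound of the form $C(1+|z|)^p$ that may change between lines.

Define $d_\theta(z)=g(y;\theta)-z$, where $z=g(y;\theta^*)$. By (A2), the functions $d_\theta$, $d'_\theta$ and $\log(1+d'_\theta)$, and their $\theta$-derivatives up to order three, are bounded by $\Lambda$. Put

$$u_n=\theta_{n-1}-\theta^*,\qquad \bar u_n=\bar\theta_n-\theta^*,\qquad U_n=1+\sum_{i\le n}|u_i|^2 .$$

Also put $\delta_n=d_{\theta_{n-1}}(z_n)$, $\delta_n'=d'_{\theta_{n-1}}(z_n)$, $\psi_n=\psi(z_n)$ and $\psi'_n=\psi'(z_n)$. Note that $\hat z_n=z_n+\delta_n$ and $n|\bar u_n|^2\le U_n$. In matrix expressions, a sequence stands for the column of its terms so far, and $\Psi$ has rows $\psi_i^\top$.

**Innovations.** For any sequence $v$, let $\pi_n[v]=k_{n-1}(x_n)^\top\Omega_{n-1}v_{1:n-1}$ and $e_n[v]=v_n-\pi_n[v]$. The rank-one update of $\Omega_n$ gives

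$$\sum_{n\le N}\frac{e_n[v]\,e_n[w]}{s_n}=v^\top\Omega_Nw,\qquad \sum_{n\le N}\pi_n[v]^2\le C\sum_{n\le N}v_n^2 . \tag{s1}$$

The inequality uses $\sigma^2\le s_n\le C$ and $\Omega_N\preceq\sigma^{-2}I$. We write $H_n=I-\sigma^2\Omega_n$ and $\|v\|_{H_n}^2=v^\top H_nv\le|v|^2$.

**Martingales.** We use two standard facts [15, Ch. 2]. First, a locally square-integrable martingale satisfies

$$X_N=O\big((1+\langle X\rangle_N)^{3/5}\big). \tag{s2}$$

Second, a series of nonnegative adapted terms converges almost surely on the event that the series of its conditional means converges.

There are two relevant filtrations:

$$\mathcal G_n=\sigma(f,(x_i,y_i)_{i\le n}),\qquad \mathcal F_n=\sigma((x_i,y_i)_{i\le n},x_{n+1}).$$

Let $\phi_n(x,z)$ be $\mathcal G$-predictable functions with $|\phi_n|\le w_n\Lambda(z)$, where the $w_n$ are bounded and predictable. Put $W_N=1+\sum_{n\le N}w_n^2$. Then (s2), applied given $f$, yields

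$$\sum_{n\le N}\big(\phi_n(x_n,z_n)-\mathbb E_f\phi_n\big)=O(W_N^{3/5}). \tag{s3}$$

In particular, $\sum|u_n|^p\Lambda(z_n)=O(1+\sum|u_n|^p)$ for $p\ge0$.

Given $\mathcal F_{n-1}$, the variable $z_n$ is $\mathcal N(\pi_n[z],s_n)$. These means are almost surely bounded, because $|\pi_n[z]|\le\mathbb E[\|f\|_\infty\mid\mathcal F_{n-1}]$. For $Z\sim\mathcal N(m,s)$, Gaussian integration by parts shows that

$$\phi(Z)(Z-m)/s-\phi'(Z)\ \text{ has mean }0\text{ and variance }\mathbb E[\phi(Z)^2/s+\phi'(Z)^2]. \tag{s4}$$

Now let $\phi_n(z)$ and $w_n$ depend only on the first $n-1$ pairs, with $|\phi_n|+|\phi_n'|\le w_n\Lambda$. Let $\mu_n$ be $\mathcal F_{n-1}$-measurable. By (s2) and (s4),

$$\sum_{n\le N}\Big[(\phi_n(z_n)-\mu_n)\frac{e_n[z]}{s_n}-\phi'_n(z_n)\Big]=O\Big(\big(W_N+\textstyle\sum_{n\le N}\mu_n^2\big)^{3/5}\Big). \tag{s5}$$

Taking $v_n=\phi_n(z_n)$ and $\mu_n=\pi_n[v]$, and using (s1) and (s3), we get

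$$v^\top\Omega_Nz-\sum_{n\le N}\phi_n'(z_n)=O(W_N^{3/5}). \tag{s6}$$

**Regret.** Let $\chi(t)=t-\log(1+t)\ge0$. Consider predictions with warping $\theta_{n-1}$, latent mean $\pi_n[z]+\mu_n$ and variance $s_n$. Their regret at step $n$ is

$$\frac{(e_n[z]+\delta_n-\mu_n)^2-e_n[z]^2}{2s_n}-\log(1+\delta'_n).$$

By (s5), their total regret is

$$\sum_{n\le N}\Big[\frac{(\delta_n-\mu_n)^2}{2s_n}+\chi(\delta_n')\Big]+O\Big(\big(U_N+\textstyle\sum_{n\le N}\mu_n^2\big)^{3/5}\Big). \tag{s7}$$

With $u=\theta-\theta^*$, define

$$D(\theta)=\mathbb E_f\big[d_\theta^2/(2\sigma^2)+\chi(d_\theta')\big]=\tfrac12u^\top Au+O(|u|^3).$$

By (A3), $\mathbb E_f\chi(d'_\theta)$ vanishes only at $\theta^*$, where its Hessian is positive definite. Compactness then gives $D(\theta)\ge\mathbb E_f\chi(d'_\theta)\ge2c_0|u|^2$ on $\Theta$, where $c_0>0$ depends only on $(\theta^*,f)$.

The stale predictions (2) have $\mu_n=\pi_n[\delta]$. Therefore (s1), (s3) and (s7) give

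$$R_N=\sum_{n\le N}D(\theta_{n-1})-\frac{\|\delta\|_{H_N}^2}{2\sigma^2}+O(U_N^{3/5}). \tag{s8}$$

Dropping the squares in (s7) instead gives

$$R_N\ge c_0U_N-O(1). \tag{s9}$$

## S2. The stale state and the average warping

At time $n$, decompose $\delta=\Psi\bar u_n+\xi+\rho$, where

$$\xi_i=\psi_i^\top(u_i-\bar u_n),\qquad \rho_i=\delta_i-\psi_i^\top u_i,\qquad |\rho_i|\le|u_i|^2\Lambda(z_i).$$

Let $\gamma=a/4$, $T_n=n/\log n$ and $\hat\beta_n=\pi_n[\psi]$.

**Lemma S2.1.** *For every optimizer, the following hold almost surely.*

1. $\|\xi\|_{H_n}=O(n^{-\gamma}U_n^{1/2})$ *and* $\|\rho\|_{H_n}=O(n^{-\gamma}U_n)$.
2. $\Psi^\top H_n\Psi/n\to\sigma^2M$. *Consequently,* $\frac1n\big(\Psi^\top\Omega_n\Psi+\sum_{i\le n}\psi_i'\psi_i'^\top\big)\to J$.
3. *For $\mathcal G_n$-measurable $v\in\mathbb R^n$,* $\mathbb E[\pi_{n+1}[v]^2\mid\mathcal G_n]=O(T_n^{-1}\|v\|_{H_n}^2)$. *Also,* $\mathbb E[s_{n+1}-\sigma^2\mid\mathcal G_n]=O(T_n^{-a})$.
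4. $\frac1N\sum_{n\le N}|\hat\beta_n-\beta(x_n)|^2\to0$.

*Proof.* Put $\kappa_x=\kappa(x,\cdot)$, $\Sigma=\mathbb E[\kappa_x\otimes\kappa_x]$ and $V_n=\sigma^2I+\sum_{i\le n}\kappa_{x_i}\otimes\kappa_{x_i}$. With $\Phi v=\sum_{i\le n}v_i\kappa_{x_i}$, the usual ridge identities read

$$\|v\|_{H_n}=\|V_n^{-1/2}\Phi v\|,\qquad \pi_{n+1}[v]=\langle\kappa_{x_{n+1}},V_n^{-1}\Phi v\rangle,\qquad s_{n+1}-\sigma^2=\sigma^2\|V_n^{-1/2}\kappa_{x_{n+1}}\|^2 .$$

We use [16, Lemma 3.6]. For i.i.d. features in the unit ball, with covariance $\Sigma$ and empirical covariance $\hat\Sigma_n$, it states that $\Sigma+tI\preceq2(\hat\Sigma_n+tI)$ with probability at least $1-p$, provided $\frac9n\log\frac np\le t\le\|\Sigma\|$. Rescale the features and take $p=n^{-2}$ and $t\asymp\log n/n$. By the Borel–Cantelli lemma, eventually

$$T_n\Sigma+I\preceq CV_n. \tag{s10}$$

This is trivial if $\Sigma=0$. Since $\sum_j\lambda_j/(1+T\lambda_j)\le T^{-a}\sum_j\lambda_j^{1-a}$, part 3 follows.

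Next, for $\phi_i$ and $W_n$ as in (s3), we claim that

$$\Big\|V_n^{-1/2}\sum_{i\le n}\big(\phi_i(x_i,z_i)\kappa_{x_i}-\mathbb E_f[\phi_i\kappa_x]\big)\Big\|=O(n^{-\gamma}W_n^{1/2}). \tag{s11}$$

Work given $f$. Let $P_k=(T_{2^k}\Sigma+I)^{-1/2}$, and let $X_i$ be the $i$th summand in (s11) multiplied by $W_i^{-1/2}P_k$. The $X_i$ are martingale differences. Their conditional second moments are at most $C(w_i^2/W_i)T_{2^k}^{-a}$, and $\sum_{i\le2^k}w_i^2/W_i\le\log W_{2^k}\le Ck$. Doob's inequality gives

$$\mathbb E_{}\Big[\max_{m\le2^k}\Big\|\sum_{i\le m}X_i\Big\|^2\ \Big|\ f\Big]\le Ck\,T_{2^k}^{-a}.$$

By Borel–Cantelli, the maximum of the norms is eventually at most $2^{-\gamma k}$. Summation by parts then gives $\|\sum_{i\le n}W_i^{1/2}X_i\|\le2W_n^{1/2}2^{-\gamma k}$ for $n\le2^k$. For $2^{k-1}<n\le2^k$, (s10) gives $V_n^{-1}\preceq CP_k^2$, which proves the claim.

For part 1, the identity $\sum_i(u_i-\bar u_n)=0$ lets us write

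$$\Phi\xi=\sum_i\big(\kappa_{x_i}\psi_i^\top-\mathbb E_f[\kappa_x\psi^\top]\big)u_i-\sum_i\big(\kappa_{x_i}\psi_i^\top-\mathbb E_f[\kappa_x\psi^\top]\big)\bar u_n .$$

Apply (s11) with $w_i=|u_i|$ to the first sum, and with $w_i=1$ to each coordinate of the second. This gives the bound on $\xi$.

For $\rho$, the centered part is $O(n^{-\gamma}U_n^{1/2})$ by (s11). By (s10) and Cauchy–Schwarz,

$$\|V_n^{-1/2}\mathbb E_f[\phi\,\kappa_x]\|\le CT_n^{-1/2}(\mathbb E_f\phi^2)^{1/2}$$

for any $\phi$. The conditional means of $\rho$ therefore contribute $O(T_n^{-1/2}U_n)$, which completes part 1.

For parts 2 and 4, work with one component of $\psi=\beta+\eta$ at a time. Since $\mathbb E_f[\eta\kappa_x]=0$, (s11) gives $\|\eta\|_{H_n}=O(n^{1/2-\gamma})$. Also,

$$\sigma^2\beta^\top\Omega_n\beta=\min_{\zeta\in\mathcal H}\Big\{\sum_{i\le n}(\beta-\zeta)(x_i)^2+\sigma^2\|\zeta\|^2\Big\}=o(n),$$

because $\beta$ lies in the closure of $\mathcal H$. The law of large numbers and Cauchy–Schwarz now give part 2.

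Finally, $\hat\beta_n-\beta(x_n)=\pi_n[\eta]-e_n[\beta]$. By (s1), $\sum_{n\le N}e_n[\beta]^2=o(N)$. By part 3, $\sum_n\pi_n[\eta]^2/n<\infty$. Kronecker's lemma gives part 4. ∎

## S3. Proof of the lower bound in Theorem 3.1

We need a pathwise Cramér–Rao bound. Its first step is Rissanen's counting argument [8]; see also [17].

**Lemma S3.1.** *Fix an optimizer, $v\in\mathbb R^r\setminus\{0\}$ and $\tau>0$. For almost every $\theta^*$, almost surely,*

$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\min\{(v^\top u_n)^2,\tau^2\}\ge v^\top J^{-1}v .$$

*Proof.* Fix $h$ with $v^\top h=1$, and $\zeta\in\mathcal H$. Consider a line $(\theta^*,f)=(\theta^\circ+th,f^\circ+t\zeta)$, with $f^\circ$ continuous and $\theta^*$ interior. Along it, the pairs $(x_n,y_n)$ are i.i.d. with a density $p_t$. By (s4), the Fisher information is

$$\iota(t)=h^\top Jh+\sigma^{-2}\|h^\top\beta-\zeta\|^2_{L^2(P_X)}>0 .$$

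*Step 1: the lower limit is almost surely at least $1/\iota(t)$, for almost every $t$.* Fix $\varepsilon\in(0,\frac12)$. Cover the range of $t$ by countably many compact intervals $\mathcal I$ of length at most $\tau$, so short that

$$\mathrm{KL}(p_t\|p_s)\le\tfrac{1+\varepsilon}2\,\iota(t)(s-t)^2\qquad(s,t\in\mathcal I).$$

This is possible by (A2) and Taylor's theorem.

Fix $\mathcal I$, and let $t_n$ be the projection of $v^\top(\theta_{n-1}-\theta^\circ)$ onto it. For $t\in\mathcal I$, we have $(t_n-t)^2\le\min\{(v^\top u_n)^2,\tau^2\}$. Put $Y_N=\sum_{n\le N}(t_n-t)^2$.

Let $\mathbb Q$ be the law with one-step densities $p_{t_n}$. It does not depend on $t$. By (s2), the log-likelihood ratio $\ell_N$ of $p_t^{\otimes N}$ to $\mathbb Q$ satisfies, almost surely under $p_t$,

$$\ell_N\le\tfrac{1+\varepsilon}2\,\iota(t)Y_N+O\big((1+Y_N)^{3/5}\big).$$

Let $\bar t_k$ be the mean of $t_1,\dots,t_{2^k}$. Suppose that $Y_N\le(1-2\varepsilon)\log N/\iota(t)$ infinitely often. Since $Y_N$ is nondecreasing and $|\bar t_k-t|^2\le2^{-k}Y_{2^k}$, infinitely many of the events

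$$E_k(t)=\big\{\ell_{2^k}\le\tfrac{1-\varepsilon}2k\log2,\ \ |\bar t_k-t|\le k2^{-k/2}\big\}$$

then occur. However, a change of measure gives

$$\int_{\mathcal I}\mathbb P_t(E_k(t))\,dt\le2^{(1-\varepsilon)k/2}\int_{\mathcal I}\mathbb Q(|\bar t_k-t|\le k2^{-k/2})\,dt\le2k\,2^{-\varepsilon k/2},$$

which is summable in $k$. Apply Borel–Cantelli and let $\varepsilon\to0$ along a sequence.

*Step 2: from lines to the GP prior.* Let $\mathcal B$ be the set of pairs $(\theta^*,f)$ for which the lower limit is below $1/\iota$ with positive probability. By Step 1, $\mathcal B$ meets every line of direction $(h,\zeta)$ in a null set.

Let $\nu$ be the product of Lebesgue measure and the law of $f$. By Fubini's theorem, $\nu(\mathcal B-t(h,\zeta))=0$ for almost every $t$. By the Cameron–Martin theorem [18], translation by an element of $\mathcal H$ preserves the null sets of the law of $f$. Hence $\nu(\mathcal B)=0$.

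Now let $(h,\zeta)$ range over a countable dense subset of $\{v^\top h=1\}\times\mathcal H$. The infimum of $\iota$ is $\min_{v^\top h=1}h^\top Jh=1/(v^\top J^{-1}v)$, which proves the lemma. ∎

We apply the lemma to all rational $v$ and $\tau$ at once. Choose rational $v_1,\dots,v_r$ such that $\sum_jv_jv_j^\top\prec A$ is arbitrarily close to $A$. Recall that $D=\frac12u^\top Au+O(|u|^3)$ and $D\ge2c_0|u|^2$. For small $\tau$, we thus have $D(\theta)\ge\frac12\sum_j\min\{(v_j^\top u)^2,\tau^2\}$ on all of $\Theta$. Therefore

$$\liminf_{m\to\infty}\frac1{\log m}\sum_{n\le m}D(\theta_{n-1})\ge\frac12\operatorname{tr}(J^{-1}A). \tag{s12}$$

It remains to control the negative term in (s8). We show that it can cancel only losses incurred near the end of the stream.

By (s9), we need only consider those $N$ with $U_N\le\log^{3/2}N$. Put $M_1=M+J/2$, so that $M\prec M_1\prec A$. Choose $\tau_0>0$ such that $D(\theta)\ge\frac12u^\top M_1u$ whenever $|u|\le\tau_0$. Let

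$$m=\lfloor N/\log^4N\rfloor,\qquad \mathcal S=\{n:m<n\le N,\ |u_n|\le\tau_0\}.$$

The indices outside $\mathcal S$ satisfy

$$\sum_{n\le N,\ n\notin\mathcal S}|u_n|\le\sqrt{mU_N}+U_N/\tau_0=O(\sqrt N\log^{-5/4}N).$$

Parts 1 and 2 of Lemma S2.1, followed by Cauchy–Schwarz, give for large $N$

$$\frac{\|\delta\|_{H_N}}\sigma\le\big(N\bar u_N^\top M_1\bar u_N\big)^{1/2}+O(N^{-\gamma}U_N)\le\Big(\sum_{n\in\mathcal S}u_n^\top M_1u_n\Big)^{1/2}+O(\log^{-5/4}N).$$

The first term on the right is $O(\log^{3/4}N)$. Squaring therefore gives

$$\frac{\|\delta\|^2_{H_N}}{2\sigma^2}\le\sum_{n\in\mathcal S}D(\theta_{n-1})+o(1).$$

Since $D\ge0$, (s8) yields $R_N\ge\sum_{n\le m}D(\theta_{n-1})-O(\log^{9/10}N)$. As $\log m\sim\log N$, (s12) proves (4). ∎

## S4. The score and the batch estimate

Let $S_n=\nabla L_n(\theta^*)$. By (s1), its increments are

$$G_n^*=(\psi_n-\hat\beta_n)e_n[z]/s_n-\psi_n'.$$

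They are $\mathcal F$-martingale differences by (s4). Also, $\sum_{n\le N}|\hat\beta_n|^2=O(N)$ by (s1).

**Lemma S4.1.** *There is a tight sequence of random variables $q_n\ge1$, constant on each block $2^{k-1}<n\le2^k$, such that almost surely*

$$|S_n|^2=O(nq_n),\qquad q_n=O(\log^{3/5}n),\qquad \sum_{n\le N}\frac{q_n}n=O(\log N),$$

*and $q_i\le C(n/i)^{1/4}q_n$ for $i\le n$. Moreover,*

$$\frac1{\log N}\sum_{n\le N}\frac{S_nS_n^\top}{n^2}\to J,\qquad \hat\theta_n-\theta^*=-(J^{-1}+o(1))\frac{S_n}n . \tag{s13}$$

*Proof.* Put $\omega_0=|S_1|^2$ and $\omega_j=2^{-j}\max_{2^{j-1}<n\le2^j}|S_n-S_{2^{j-1}}|^2$. On block $k$, define

$$q_n=\sum_{j\le k}2^{-(k-j)/4}(1+\omega_j).$$

The bounds on $|S_n|^2$ and on $q_i/q_n$ follow directly from this definition.

Discard all increments from the first $n$ at which $|\pi_n[z]|>L$ or $\sum_{i\le n}|\hat\beta_i|^2>Ln$. This rule is predictable, and the probability that it discards anything tends to zero as $L\to\infty$. The remaining increments have conditional $p$th moments at most $C_L(1+|\hat\beta_n|^p)$ for $p=2,4$.

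The Burkholder–Rosenthal inequality [15, Ch. 2] then gives $\mathbb E[\omega_j^2\mid\mathcal F_{2^{j-1}}]\le C_L$ for the stopped process. Hence the $\omega_j$ have bounded means, $\omega_j=O(j^{3/5})$ by Borel–Cantelli, and $\sum_{j\le K}\omega_j=O(K)$ by (s2). The other properties of $q_n$ follow.

The first limit in (s13) is a quadratic strong law in the manner of [19]. By polarization, it suffices to project onto a fixed direction and treat all quantities as scalars. Sum the identity

$$\frac{S_{n-1}^2}{n(n-1)}=\frac{S_{n-1}^2}{n-1}-\frac{S_n^2}n+\frac{2S_{n-1}G^*_n}n+\frac{G_n^{*2}}n$$

over $2\le n\le N$. The telescoping part is $O(\log^{3/5}N)$. The cross terms form a martingale with variation $O(\log^{8/5}N)$, so their sum is $o(\log N)$ by (s2).

By (s4), $G_n^{*2}-e_n[\psi]^2/s_n-\psi_n'^2$ is a martingale difference with conditional variance $O(1+|\hat\beta_n|^4)$. Since $|\hat\beta_n|^2=O(n)$, the sum of these differences with weights $1/n$ has variation $O(\log N)$. That sum is therefore $o(\log N)$. Finally, (s1), part 2 of Lemma S2.1 and summation by parts give

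$$\sum_{n\le N}\frac{e_n[\psi]^2/s_n+\psi_n'^2}{n}=(J+o(1))\log N .$$

This proves the first limit.

For the batch estimate, note that the derivatives of $L_n$ of orders one to three are $O(n)$ uniformly on $\Theta$, because $\Omega_n\preceq\sigma^{-2}I$. Applying (s9) to a constant optimizer gives

$$L_n(\theta)-L_n(\theta^*)\ge c_0n|\theta-\theta^*|^2-O(1)$$

for each fixed $\theta$. Finite nets of $\Theta$ then show that $\hat\theta_n\to\theta^*$.

The Hessian $\nabla^2L_n(\theta^*)$ equals $\Psi^\top\Omega_n\Psi+\sum\psi_i'\psi_i'^\top$ plus a matrix whose entries have the form (s6), with $\phi$ an entry of $\nabla^2d_{\theta^*}$. Hence $\nabla^2L_n(\theta^*)/n\to J$. A Taylor expansion of $\nabla L_n(\hat\theta_n)=0$ finishes the proof. ∎

## S5. Proof of Theorem 4.1

By Lemma S4.1, $|\hat\theta_m-\theta^*|=o(m^{-1/3})$. The safeguarded sets $\Theta_n$ thus shrink to $\theta^*$, so $\mathcal C$ is almost sure for that version. In both versions, $\Theta_n$ eventually contains the ball of radius $n^{-2/5}$ about $\theta^*$. From now on we work on $\mathcal C$, where $U_n=o(n)$.

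### S5.1. The accumulated gradient

Write $\dot z_i=\psi_i+\Xi_i$. Let $\Xi_i'$ be the corresponding $z$-derivative, and let $\Xi$ be the matrix with rows $\Xi_i^\top$. Then $|\Xi_i|+|\Xi'_i|\le|u_i|\Lambda(z_i)$, and

$$c_i=\frac{\psi_i'+\Xi_i'}{1+\delta_i'}=\psi_i'+\Xi_i'-\psi_i'\psi_i'^\top u_i+O(|u_i|^2\Lambda(z_i)).$$

By (s1), $\sum b_ib_i^\top/s_i=(\Psi+\Xi)^\top\Omega_n(\Psi+\Xi)$. Since $\|\Xi\|^2=O(U_n)=o(n)$, part 2 of Lemma S2.1 gives $\hat J_n\to J$.

Again by (s1),

$$\begin{aligned}
n\bar G_n&=(\Psi+\Xi)^\top\Omega_n(z+\delta)-\sum c_i\\
&=S_n+\Big[\Xi^\top\Omega_nz-\sum\Xi_i'\Big]+\Xi^\top\Omega_n\delta+\Psi^\top\Omega_n\delta+\sum\psi_i'\psi_i'^\top u_i+O(U_n).
\end{aligned}$$

The bracket is $O(U_n^{3/5})$ by (s6), and $\Xi^\top\Omega_n\delta=O(U_n)$ by Cauchy–Schwarz. By (s3),

$$\sigma^{-2}\Psi^\top\delta+\sum\psi_i'\psi_i'^\top u_i=nA\bar u_n+O(U_n).$$

By part 2 of Lemma S2.1,

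$$\sigma^{-2}\Psi^\top H_n\delta=n(M+o(1))\bar u_n+O(\sqrt n\,\|\xi+\rho\|_{H_n}).$$

Subtracting these, and using $\Omega_n=\sigma^{-2}(I-H_n)$, we obtain

$$\bar G_n=S_n/n+(J+o(1))\bar u_n+O\big(U_n/n+n^{-1/2}\|\xi+\rho\|_{H_n}\big).$$

Thus the point computed in step 3 before projection has error

$$\tilde u_{n+1}=-\hat J_n^{-1}S_n/n+o(|\bar u_n|)+O\big(U_n/n+n^{-1/2}\|\xi+\rho\|_{H_n}\big). \tag{s14}$$

### S5.2. Rates

We have $\|\xi\|_{H_n}^2=o(U_n)$ by Lemma S2.1, and

$$\|\rho\|_{H_n}^2=O\Big(1+\sum|u_i|^4\Big)=o(U_n)+O(1).$$

Eventually $\theta^*\in\Theta_n$, so projection does not increase the error. Hence (s14) gives

$$U_{n+1}-U_n\le|\tilde u_{n+1}|^2\le o(U_n/n)+O(\log n/n).$$

It follows that $U_n=O(n^\varepsilon)$ for every $\varepsilon>0$. Then $|\tilde u_{n+1}|=o(n^{-2/5})$, so the projection is eventually inactive. Inserting both bounds from part 1 of Lemma S2.1 into (s14), we get

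$$u_{n+1}=-(J^{-1}+o(1))S_n/n+o(|\bar u_n|)+O(n^{-1/2-\gamma/2}). \tag{s15}$$

Let $Z_n=\sum_{i\le n}|u_i|$. By (s15), eventually $Z_{n+1}\le(1+\frac1{4n})Z_n+C\sqrt{q_n/n}$. Using $q_i\le C(n/i)^{1/4}q_n$, we obtain

$$Z_n\le Cn^{1/4}\sum_{i\le n}i^{-3/4}\sqrt{q_i}=O(\sqrt{nq_n}).$$

Consequently,

$$|\bar u_n|^2+|u_{n+1}|^2=O(q_n/n),\qquad |u_{n+1}+J^{-1}S_n/n|^2=o(q_n/n). \tag{s16}$$

By (s13), $n|\theta_n-\hat\theta_n|^2=o(q_n)$. Tightness of $q_n$ gives the convergence in probability. Next, (s16) and Lemma S4.1 give $U_N=O(\log N)$ and

$$\frac1{\log N}\sum_{n\le N}u_nu_n^\top\to J^{-1}. \tag{s17}$$

Finally, $\sum|u_n|^3<\infty$. By Lemma S2.1 and (s16),

$$\|\delta\|_{H_N}^2=O(N|\bar u_N|^2)+o(1)=O(\log^{3/5}N).$$

Hence (s8) becomes $R_N=\frac12\sum_{n\le N}u_n^\top Au_n+o(\log N)$, and (s17) completes the proof. ∎

## S6. Proof of Theorem 4.2

### S6.1. Regret of the corrected predictions

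Work on $\mathcal C$. The latent mean in step 4 is $\pi_{n+1}[z]+\mu_{n+1}$, where

$$\mu_{n+1}=\pi_{n+1}[\delta]+\pi_{n+1}[\psi+\Xi]^\top(u_{n+1}-\bar u_n)=\hat\beta_{n+1}^\top u_{n+1}+\pi_{n+1}[v^{(n)}]$$

and $v^{(n)}=\xi+\rho+\Xi(u_{n+1}-\bar u_n)$.

The vector $v^{(n)}$ is $\mathcal G_n$-measurable. By part 1 of Lemma S2.1 and (s16), $\|v^{(n)}\|_{H_n}=O(n^{-\gamma/2})$. By part 3, the conditional means of $\pi_{n+1}[v^{(n)}]^2$ are $O(n^{-1-\gamma}\log n)$. These terms therefore have a finite sum. Also, $\sum\rho_n^2<\infty$. Writing $\eta_n=\psi_n-\beta(x_n)$, we obtain

$$\delta_n-\mu_n=\eta_n^\top u_n+(\beta(x_n)-\hat\beta_n)^\top u_n+\text{a square-summable sequence}.$$

By part 4 of Lemma S2.1, the averages of $|\beta(x_n)-\hat\beta_n|^2$ over dyadic blocks tend to zero. Since $q_n$ is constant on these blocks, (s16) gives

$$\sum_{n\le N}|\beta(x_n)-\hat\beta_n|^2|u_n|^2=o\Big(\sum_{n\le N}q_n/n\Big)=o(\log N).$$

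In particular, $\sum_{n\le N}\mu_n^2=O(\log N)$.

Moreover, $\sum(s_n-\sigma^2)(\eta_n^\top u_n)^2<\infty$, because part 3 of Lemma S2.1 bounds the conditional means of its terms by $O(T_n^{-a}\log n/n)$. Now (s7), (s3) and (3) yield

$$R_N^c=\sum_{n\le N}\Big[\frac{(\eta_n^\top u_n)^2}{2\sigma^2}+\chi(\delta_n')\Big]+o(\log N)=\frac12\sum_{n\le N}u_n^\top Ju_n+o(\log N).$$

By (s17), this equals $(r/2+o(1))\log N$.

### S6.2. Optimality among all predictors

Let $\mathbb Q$ be the law defined by an arbitrary sequence of predictive densities and the true input law. Let $\mathbb P_\theta$ be the law of the data under (1) with $\theta^*=\theta$. The regret at time $N$ is the log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb Q$.

Fix $\varepsilon>0$. Let $E_k(\theta)$ be the event that $|\hat\theta_{2^k}-\theta|\le k2^{-k/2}$ and that the regret is at most $(r/2-\varepsilon)k\log2$ at some $N\in[2^k,2^{k+1})$. Changing measure at the first such $N$ gives

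$$\int_\Theta\mathbb P_\theta(E_k(\theta))\,d\theta\le2^{k(r/2-\varepsilon)}\int_\Theta\mathbb Q\big(|\hat\theta_{2^k}-\theta|\le k2^{-k/2}\big)\,d\theta\le Ck^r2^{-\varepsilon k}.$$

Thus, for almost every $\theta$, almost surely only finitely many $E_k(\theta)$ occur. By Lemma S4.1, the condition on $\hat\theta_{2^k}$ holds for all large $k$. The regret therefore exceeds $(r/2-\varepsilon)k\log2$ throughout every sufficiently late block. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎
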